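# Asymptotic equivalence for affine stochastic delay differential equations

Claude

*Autonomous unpublished manuscript*

One trajectory of the stationary solution of

$$\mathrm dX(t)=\Big(\int_{[0,r]}X(t-u)\,a(\mathrm du)\Big)\mathrm dt+\mathrm dW(t)$$

is observed up to time $T$. We prove that, as $T\to\infty$, this experiment is globally equivalent in Le Cam's sense to observing an explicit signal in Gaussian white noise of level $T^{-1/2}$. No smoothness is needed: the equivalence is uniform over all signed measures $a$ with a given bound on the total variation and a given stability margin. It extends to distributions $a$ up to a sharp logarithmic threshold, beyond which no signal in white noise gives an equivalent model. We also show that a statistical problem about $a$ can be solved with vanishing error probability if and only if it can be solved from an observation of the primitive of $a$ in white noise of the same level. This determines convergence rates and exact constants.

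*Keywords:* cepstrum; Föllmer process; Gaussian white noise; ill-posed inverse problem; Le Cam distance; Pinsker constant

## 1. Introduction

### 1.1. The model

The affine stochastic delay differential equation (SDDE)

$$\mathrm dX(t)=(a*X)(t)\,\mathrm dt+\mathrm dW(t),\qquad (a*X)(t)=\int_{[0,r]}X(t-u)\,a(\mathrm du),\tag{1.1}$$

is the basic continuous-time model of linear feedback with memory. The weight $a$ is unknown and the maximal lag $r>0$ is given. We count lags positively and normalize the diffusion coefficient to one. Let $\mathcal E_T$ be the experiment in which the stationary solution is observed on $[-r,T]$.

Reiss (2002, 2005) showed that a weight density of regularity $s$ can be estimated at the rate $T^{-s/(2s+3)}$, and adaptively so up to a logarithm. He explained this exponent by a formal analogy with an inverse problem of degree one in white noise (Reiss 2005, Section 3.1). He also named the obstacles to using the analogy: the operator is unknown and depends on $a$, and the noise is non-Gaussian and correlated with the error in the operator. Our aim is to turn the analogy into a theorem about all decision problems, and to find the exact range in which it holds.

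### 1.2. The white noise approximation

Let $\chi_a(z)=z-\int e^{-zu}a(\mathrm du)$ be the characteristic function of (1.1). Its *cepstrum* $c_a$ is the function on $[0,\infty)$ with Laplace transform $\log\big((1+z)/\chi_a(z)\big)$. Let $A(t)=a([0,t])$. We compare $\mathcal E_T$ with two Gaussian experiments:

$$\mathcal G_T:\quad \mathrm dY(t)=c_a(t)\,\mathrm dt+T^{-1/2}\mathrm dW(t),\qquad t\ge0,\tag{1.2}$$

$$\mathcal L_T:\quad \mathrm dY(t)=A(t)\,\mathrm dt+T^{-1/2}\mathrm dW(t),\qquad 0\le t\le r+1.\tag{1.3}$$

There are three results.

First, $\mathcal E_T$ and $\mathcal G_T$ are asymptotically equivalent (Theorem 3.3). The parameter set may contain all uniformly stable measures of bounded total variation, including singular measures and any number of point delays at unknown locations.

Second, the linear experiment $\mathcal L_T$, which is plain numerical differentiation, governs everything that can be achieved with probability tending to one (Theorem 3.4). The unknown operator disappears from the problem, and no constant is lost.

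Third, the regularity condition is sharp. Equation (1.1) makes sense for distributions $a$ in the Sobolev space $H^{-1}$. On balls of the norm $\big(\int|\hat a(i\xi)|^2(1+\xi^2)^{-1}w(\xi)\,\mathrm d\xi\big)^{1/2}$, a white noise approximation exists if and only if $w(\xi)/\log\xi\to\infty$ (Corollary 4.2).

### 1.3. Related approaches

For parametric families of weights, local asymptotic normality is due to Gushchin and Küchler (1999, 2003). We know of no nonparametric equivalence result for delay equations.

Nonparametric equivalence theory starts with Brown and Low (1996) and Nussbaum (1996). There the signal needs more than half a derivative, a condition which cannot be dropped (Brown and Zhang 1998). We use Nussbaum's two-stage scheme to pass from local to global equivalence. Dalalyan and Reiss (2006, 2007) treat ergodic diffusions without memory. Meister (2011) treats functional linear regression with independent covariates whose law does not depend on the slope. In (1.1) the covariates are overlapping segments of the response, and their law is determined by the slope.

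The closest result is that of Golubev, Nussbaum and Zhou (2010): a stationary Gaussian sequence is equivalent to white noise with the log-spectral density as signal. In the frequency domain, (1.2) is the continuous-time counterpart of their model. Butucea, Meister and Rohde (2024) treat locally stationary sequences, by a normal approximation of covariance experiments whose dimension grows like a small power of the sample size. In our problem the frequency band is unbounded, and near the threshold the number of relevant frequencies is exponential in $\sqrt T$. We therefore need an approximation which does not involve the dimension. It uses the process of Föllmer (1985) and the martingale embedding idea of Eldan, Mikulincer and Zhai (2020). The lower bound uses threshold arguments from channel coding, as in Verdú and Han (1994).

### 1.4. Structure and notation

Section 2 describes the equation for rough weights. Section 3 contains the equivalence results and Section 4 their optimality. The proofs for these three sections are in Sections 5, 6 and 7, respectively. The Appendix collects standard facts on experiments, Gaussian measures and convolution operators.

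We write $\hat f(z)=\int e^{-zt}f(t)\,\mathrm dt$, $\check f(t)=f(-t)$, and $\|f\|$ for the $L^2$-norm. For functions of the frequency $\xi$ we put $\|\varphi\|_p^p=(2\pi)^{-1}\int|\varphi|^p$. Transforms inside such norms are evaluated at $i\xi$, so that $\|\hat f\|_2=\|f\|$. Further,

$$\ell(\xi):=\log(e+|\xi|),\qquad |||\varphi|||:=\sup_\xi|\varphi(\xi)|/\sqrt{\ell(\xi)}.$$

Note that $\ell(\xi+y)\le\ell(\xi)(1+|y|)$. The symbols TV, KL and $\Delta$ denote total variation distance, Kullback–Leibler divergence and Le Cam distance, and $\Phi$ is the standard normal distribution function. Constants in $\lesssim$ and $\sim$ depend only on $r$, the parameter set and fixed auxiliary functions.

## 2. Affine delay equations with rough weights

**Definition 2.1.** *Let $\mathcal D$ be the Hilbert space of real distributions $a$ with support in $[0,r]$ and $\|a\|_{-1}:=\|\hat a/(1+i\xi)\|_2<\infty$. For a function $w\ge1$, let $\mathcal D_w$ be the subspace on which*

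$$\|a\|_w:=\|\sqrt w\,\hat a/(1+i\xi)\|_2<\infty.$$

*A weight $a\in\mathcal D$ is stable if $\chi_a(z):=z-\hat a(z)$ has no zero with $\operatorname{Re}z\ge0$. The primitives of $a,b,d\in\mathcal D$ which vanish on $(-\infty,0)$ are denoted by $A,B,D$.*

Throughout, $\Theta$ is a compact set of stable weights in $\mathcal D$, or a sufficiently small ball in $\mathcal D$ around a stable weight. The main example is

$$M(R,\delta):=\{a\text{ signed measure on }[0,r]:\ \|a\|_{\rm TV}\le R,\ \chi_a(z)\ne0\text{ for }\operatorname{Re}z>-\delta\}.$$

This set is compact in $\mathcal D_\ell$. Indeed, weak\* convergence in it gives locally uniform convergence of $\hat a$, and $|\hat a(i\xi)|\le R$. Dominated convergence and Hurwitz's theorem then apply. Each Besov class of Reiss (2005) is, up to reflection of the lags, contained in such a set.

**Lemma 2.1.** *There is $\delta>0$ such that the following hold uniformly in $a\in\Theta$ and $d\in\mathcal D$.*

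(i) *For $\operatorname{Re}z\ge-\delta$ we have $|\chi_a(z)|\sim|1+z|$ and $|\hat d(z)|\lesssim\|d\|_{-1}|1+z|$. For each $a$, $\chi_a(z)/(1+z)\to1$ at infinity in this half-plane.*

(ii) *There is a function $x_a$ on $[0,\infty)$ with $\hat x_a=1/\chi_a$. The convolution $f=d*x_a$ is a function on $[0,\infty)$ with*

$$\|f\|\sim\|e^{\delta t}f\|\sim\|d\|_{-1},\qquad \sup_{\operatorname{Re}z\ge0}|\hat f(z)|\lesssim\|d\|_{-1}.$$

*Moreover, $x_a(t)=1+\int_0^t(a*x_a)(s)\,\mathrm ds$.*

(iii) *$\|D\|_{L^2[0,r+1]}\sim\|d\|_{-1}$.*

With a two-sided Wiener process $W$, the stationary solution is

$$X(t)=\int_{-\infty}^tx_a(t-s)\,\mathrm dW(s).$$

By the stochastic Fubini theorem, $d*X$ is the locally square integrable function $\int(d*x_a)(\cdot-s)\,\mathrm dW(s)$. Hence (1.1) holds by Lemma 2.1(ii). For measures, $X$ is the unique stationary solution (Gushchin and Küchler 2000). Let $P_a^T$ be its law on $[-r,T]$ and $\mu_a:=P_a^0$. Thus $\mathcal E_T=(P^T_a)_{a\in\Theta}$.

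**Definition 2.2.** *The cepstrum $c_a\in L^2[0,\infty)$ is given by $\hat c_a(z)=\log\big((1+z)/\chi_a(z)\big)$, with the branch vanishing at infinity. For $a,b\in\Theta$ put*

$$F_a(\xi):=\frac{1+\xi^2}{|\chi_a(i\xi)|^2}=e^{2\operatorname{Re}\hat c_a(i\xi)},\qquad h_{ab}:=(a-b)*x_b,\qquad g_{ab}:=(a-b)*x_a.$$

The cepstrum exists by the Paley–Wiener theorem, because $\hat c_a$ is bounded and is $O(|1+\hat a(z)|/|1+z|)$ at infinity. The weight is recovered from it through $\chi_a=(1+z)e^{-\hat c_a}$.

**Example 2.1.** The Ornstein–Uhlenbeck weight $a=-\alpha\delta_0$ has $c_a(t)=(e^{-\alpha t}-e^{-t})/t$. The reference weight $o:=-\delta_0$, with $x_o(t)=e^{-t}$, has cepstrum zero. Another reference would only add a known function to the signal.

**Lemma 2.2.** *We have $F_a\sim1$ and $|F_a'|\lesssim1$. For $h=h_{ab}$ and $g=g_{ab}$,*

$$1-\hat h=(1+\hat g)^{-1}=\chi_a/\chi_b=e^{\hat c_b-\hat c_a}.$$

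*On the imaginary axis, $|F_a-F_b|\lesssim|\hat g|\sim|\hat h|$. For $p\in\{2,4\}$,*

$$\|\hat h\|_p\lesssim\|\hat c_a-\hat c_b\|_p\lesssim\|F_a-F_b\|_p.$$

The Fisher information per unit time at $a$ is the form $Q_a(d,d'):=\langle d*x_a,d'*x_a\rangle$. Its counterpart in $\mathcal L_T$ is $Q_*(d,d'):=\int_0^{r+1}DD'$. By Lemma 2.1 these are uniformly equivalent inner products on $\mathcal D$. They differ only by Hilbert–Schmidt forms.

**Proposition 2.3.** *For $a,b\in\Theta$,*

$$\|Q_a-Q_b\|_{\rm HS}\lesssim\|a-b\|_{-1},\qquad \|Q_a-Q_*\|_{\rm HS}\lesssim1,\qquad \mathrm{TV}(\mu_a,\mu_b)\lesssim\|a-b\|_{-1}.$$

For $S\ge0$ and $b\in\mathcal D$, the $b$-innovations after time $S$ are

$$V^b(t):=X(S+t)-X(S)-\int_{S-r}^{S+t}\big(B(S+t-s)-B(S-s)\big)X(s)\,\mathrm ds,\quad 0\le t\le T.\tag{2.1}$$

This is the integral of $\mathrm dX-(b*X)\,\mathrm dt$ over $[S,S+t]$. Let $R^T_{ab}$ be the law on $C[0,T]$ of

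$$V(t)=W(t)+\int_0^t\int_0^sg_{ab}(s-u)\,\mathrm dW(u)\,\mathrm ds.$$

The next result says that the innovations are nearly independent of the past, even when $b$ has been estimated from it.

**Proposition 2.4.** *Let $\omega=X|_{[-r,S]}$, and let $b$ be a measurable function of $X|_{[-r,S-r]}$ with finitely many values in $\Theta$. Then $X|_{[-r,S+T]}\mapsto(\omega,V^b)$ is a bimeasurable bijection. Under $a\in\Theta$, for every $\eta>0$,*

$$\mathrm{TV}\big(\mathrm{Law}(\omega,V^b),\ P^S_a(\mathrm d\omega)R^T_{a,b(\omega)}(\mathrm dv)\big)\lesssim\mathbb P_a(\|a-b\|_{-1}>\eta)+\eta.$$

*In particular, for $S=0$ and deterministic $b$, this law is within $O(\|a-b\|_{-1})$ of $\mu_b\otimes R^T_{ab}$.*

## 3. Asymptotic equivalence

### 3.1. The general idea

Near a known weight $b$, the innovations form a centred Gaussian noise. Its covariance is close to the identity plus convolution with $h_{ab}+\check h_{ab}$. Such a covariance experiment can be replaced by a Gaussian shift, at the cost

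$$\varepsilon_T(a,b):=\|a-b\|_{-1}+\sqrt T\,\|\hat h_{ab}\|_4^2.$$

The usual requirement in local approximations is an $L^2$-accuracy of $o(T^{-1/4})$. Here this accuracy is required only in the $L^4$-norm of the Fourier transform.

That is a much weaker demand. The spectral density can be estimated at all frequencies simultaneously with error of order $\sqrt{\ell(\xi)/T}$. For such an estimate $b$, the quantity $T\|\hat h_{ab}\|_4^4$ is bounded by a multiple of $\|a-b\|_\ell^2$. Consistency in $\mathcal D_\ell$, at any speed, is therefore enough.

### 3.2. Results

Below, $T$ is larger than a constant depending on $\Theta$.

**Proposition 3.1.** *Let $b\in\Theta$ and let $N\subset\Theta$ be finite. The restrictions of $\mathcal E_T$ and $\mathcal G_T$ to $N$, the experiment $(R^T_{ab})_{a\in N}$ and the Gaussian shift $(\mathcal N(\sqrt Th_{ab},I))_{a\in N}$ have mutual Le Cam distances $\lesssim\max_{a\in N}\varepsilon_T(a,b)$.*

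**Proposition 3.2.** *There are $c,K_0>0$ with the following property. For every finite $\Theta'\subset\Theta$, each of $\mathcal E_{T-r}$, $\mathcal G_T$ and $\mathcal L_T$ admits a $\Theta'$-valued estimator $b$ such that*

$$\mathbb P_a\big(|||F_a-F_b|||>KT^{-1/2}\big)\lesssim e^{-cK^2},\qquad a\in\Theta',\ K\ge K_0.$$

Together they give the main result.

**Theorem 3.3.** *For every compact set $\Theta$ of stable weights in $\mathcal D_\ell$,*

$$\lim_{T\to\infty}\Delta(\mathcal E_T,\mathcal G_T)=0.$$

*For $\Theta=M(R,\delta)$ we have $\Delta(\mathcal E_T,\mathcal G_T)\lesssim T^{-1/4}(\log T)^{3/2}$.*

The linear experiment cannot be equivalent to $\mathcal E_T$ in the same sense. Already for $a=-\alpha\delta_0$ the Fisher information $T/(2\alpha)$ is not constant. What holds is a mutual contiguity after randomization. For experiments $\mathcal E=(P_a)$ and $\mathcal F=(P'_a)$ and for $\lambda\ge1$, set

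$$\mathfrak d_\lambda(\mathcal E,\mathcal F):=\inf_{\mathsf K}\sup_a\sup_C\big(\mathsf KP_a(C)-\lambda P'_a(C)\big),$$

where $\mathsf K$ runs over Markov kernels and $C$ over events. For $\lambda=1$ this is Le Cam's deficiency.

**Theorem 3.4.** *For every compact set $\Theta$ of stable weights in $\mathcal D_\ell$,*

$$\lim_{\lambda\to\infty}\limsup_{T\to\infty}\big(\mathfrak d_\lambda(\mathcal E_T,\mathcal L_T)+\mathfrak d_\lambda(\mathcal L_T,\mathcal E_T)\big)=0.$$

Consider any decision problem on a subset $\Theta_T\subset\Theta$, in which each $a$ has a measurable set of correct decisions. Let $p(\mathcal E_T)$ and $p(\mathcal L_T)$ be the minimax probabilities of an incorrect decision, over randomized rules. By definition, $p(\mathcal E_T)\le\mathfrak d_\lambda(\mathcal E_T,\mathcal L_T)+\lambda p(\mathcal L_T)$, and the same holds with the roles exchanged. This proves the following.

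**Corollary 3.5.** *For every $\varepsilon>0$ there is $\varepsilon'>0$ such that, for large $T$ and every such problem, $p(\mathcal L_T)\le\varepsilon'$ implies $p(\mathcal E_T)\le\varepsilon$, and $p(\mathcal E_T)\le\varepsilon'$ implies $p(\mathcal L_T)\le\varepsilon$. In particular, $p(\mathcal E_T)\to0$ if and only if $p(\mathcal L_T)\to0$.*

### 3.3. Discussion

Corollary 3.5 shows that $\mathcal E_T$ and $\mathcal L_T$ have the same minimax rates in probability, for every loss and every subclass of $\Theta$. The randomizations depend on $\Theta$ but not on the subclass, so adaptive procedures remain adaptive.

For example, $A$ has bounded variation when $a\in M(R,\delta)$. The white noise result of Donoho and Johnstone (1998) therefore gives the $L^2$-rate $T^{-1/3}$ for the distribution function of an arbitrary delay measure. Questions about point delays at unknown locations become questions about the jumps of a signal in white noise. Likewise, the case of Besov classes with $p<1$, raised by Reiss (2005, Example 3.1), reduces to the corresponding case of numerical differentiation. Exact constants are transferred as well.

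**Example 3.1.** Fix a stable measure $a_0$ and $s>0$, and put $\xi_k=2\pi k/r$. Consider the weights

$$a=a_0+\gamma_0\delta_0+\gamma_r\delta_r+f.$$

Here $f$ is a real density on $[0,r]$ with mean zero, and its coefficients in the orthonormal Fourier basis satisfy $\sum_k|\xi_k|^{2s}|f_k|^2\le R^2$. The point masses are bounded by the maximum of $\|f\|_{L^1}$ over this ellipsoid. Take $R$ so small that all these weights are stable.

In $\mathcal L_T$ we observe each $f_k$, $k\ne0$, with noise level $|\xi_k|T^{-1/2}$. Nothing else is informative in the submodel where $\gamma_0=-\gamma_r$ is minus the mean of the primitive of $f$. By Pinsker's theorem (Pinsker 1980; Belitser and Levit 1995), the minimax mean squared error for $f$ in $\mathcal L_T$ is thus $(1+o(1))\psi_T$, where

$$\psi_T=\frac13\big((2s+3)R^2\big)^{3/(2s+3)}\Big(\frac{rs}{\pi(s+3)T}\Big)^{2s/(2s+3)}.$$

It is attained by a linear estimator $f^*$ with cut-off frequency $\xi^*\sim T^{1/(2s+3)}$.

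The error $\|f^*-f\|$ is a Lipschitz function of the standardized noise, with constant $O(\xi^*T^{-1/2})=o(\sqrt{\psi_T})$. Hence $\|f^*-f\|^2\le(1+\varepsilon)\psi_T$ with probability tending to one, uniformly, and $\|f^*-f\|^2/\psi_T$ is uniformly integrable.

No estimator achieves $(1-\varepsilon)\psi_T$ in this sense. Otherwise we could replace it by $f^*$ whenever the two are more than $3\sqrt{\psi_T}$ apart. The result would have mean squared error at most $(1-\varepsilon+o(1))\psi_T$, contradicting Pinsker's theorem.

By Corollary 3.5 both statements hold for the delay equation. So $\psi_T$ is the exact minimax squared error in probability, and it does not depend on $a_0$.

The absence of a smoothness condition does not conflict with Brown and Zhang (1998). The nonlinearity of our model acts pointwise in frequency, and finite memory makes the signal analytic in that variable. Only its decay at high frequencies is at issue.

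Like all results of this kind, ours concern bounded losses and statements in probability. They also rely on stationarity and on continuous observation.

## 4. Optimality of the regularity condition

Theorem 3.3 covers every compact set of stable weights in $\mathcal D_\ell$. We now show that it fails on balls of this space, and that no other choice of signal repairs it. Let $w\ge1$ be even and non-decreasing on $[0,\infty)$, with $w(2\xi)\lesssim w(\xi)$. For a stable $a_0$ put

$$\Theta_w:=\{a\in\mathcal D:\ \|a-a_0\|_w\le R\},$$

where $R>0$ is so small that Lemma 2.1 applies.

**Theorem 4.1.** *Suppose that $\liminf_{\xi\to\infty}w(\xi)/\log\xi<\infty$. Then there is no map $m$ from $\Theta_w$ into a separable Hilbert space such that*

$$\lim_{T\to\infty}\Delta\Big(\mathcal E_T,\big(\mathcal N(\sqrt T\,m(a),I)\big)_{a\in\Theta_w}\Big)=0.$$

**Corollary 4.2.** *For stable $a_0\in\mathcal D_\ell$, the following are equivalent on $\Theta_w$:*

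(i) *$w(\xi)/\log\xi\to\infty$ as $\xi\to\infty$;*

(ii) *$\Delta(\mathcal E_T,\mathcal G_T)\to0$;*

(iii) *$\mathcal E_T$ is asymptotically equivalent to observing some signal $m(a)$ in white noise of level $T^{-1/2}$.*

Thus equivalence holds on $H^s$-balls for every $s>-1$. For $w=\ell^p$ it holds exactly when $p>1$. In Theorem 4.1 the signal may not depend on $T$; signals which do are not covered.

## 5. Proofs for the delay equation

### 5.1. Proof of Lemma 2.1

Put $k_d:=d*x_o$, so that $\hat k_d=\hat d/(1+z)$ and $\|k_d\|=\|d\|_{-1}$. This function vanishes on $(-\infty,0)$. Since $k_d'+k_d=d$, it is a multiple of $e^{-t}$ on $(r,\infty)$. Hence the $L^1$- and $L^2$-norms of $e^{t/2}k_d$ are $\lesssim\|k_d\|_{L^2[0,r+1]}$. The identities $D=k_d+\int_0^\cdot k_d$ and $k_d=D-x_o*D$ now give (iii).

On the half-plane $\operatorname{Re}z\ge-\frac12$, the function $\hat k_d$ vanishes at infinity. Its supremum norm and its Hardy $H^2$-norm are $\lesssim\|d\|_{-1}$. Therefore

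$$\chi_a(z)/(1+z)=1-(1+z)^{-1}-\hat k_a(z)$$

tends to one at infinity, and is a Lipschitz function of $a$ in supremum norm. If $a$ is stable, it is bounded away from zero on some half-plane $\operatorname{Re}z\ge-\delta$. The same bound, halved, holds in a neighbourhood of $a$. A finite cover gives (i).

Consequently $\hat d/\chi_a$ has supremum norm and $H^2$-norm $\lesssim\|d\|_{-1}$ on $\operatorname{Re}z>-\delta$, and $\|\hat d/\chi_a\|_2\sim\|d\|_{-1}$. The Paley–Wiener theorem gives the bounds in (ii), with $x_a$ corresponding to $d=\delta_0$. The last formula follows from $z/\chi_a=1+\hat a/\chi_a$. □

### 5.2. Proof of Lemma 2.2

The bounds on $F_a$ follow from Lemma 2.1(i) and Cauchy's estimate for $\chi_a'$. The identities follow from $\hat a-\hat b=\chi_b-\chi_a$. The pointwise bounds follow from $F_a/F_b=|1+\hat g|^2$ and $|\chi_a|\sim|\chi_b|$.

Since $\operatorname{Re}(\hat c_a-\hat c_b)$ is bounded, $|\hat h|\lesssim|\hat c_a-\hat c_b|$. The function $c_a-c_b$ is supported in $[0,\infty)$. So the imaginary part of its transform is, up to sign, the Hilbert transform of the real part $\frac12\log(F_a/F_b)$. The Hilbert transform is bounded on $L^2$ and $L^4$, which gives the last inequality. □

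### 5.3. Proof of Proposition 2.3

Hilbert–Schmidt norms with respect to equivalent inner products are comparable. Let $(d_j)$ be a $Q_b$-orthonormal basis, and put $f_j=d_j*x_b$ and $\varphi=F_a/F_b-1$. Then $(Q_a-Q_b)(d_j,d_k)=\langle\varphi\hat f_j,\hat f_k\rangle$.

By Lemma 2.1(ii), evaluation of $\hat f$ at $i\xi$ is a functional of uniformly bounded norm on $\{d*x_b:d\in\mathcal D\}$. Hence $\sum_j|\hat f_j(i\xi)|^2\lesssim1$. Bessel's inequality gives

$$\sum_{j,k}|\langle\varphi\hat f_j,\hat f_k\rangle|^2\le\sum_j\|\varphi\hat f_j\|_2^2\lesssim\|\varphi\|_2^2\lesssim\|a-b\|_{-1}^2.$$

We may add $o$ to $\Theta$, so for the second claim it suffices to compare $Q_o(d,d')=\langle k_d,k_{d'}\rangle$ with $Q_*$. On $[0,r+1]$ we have $k_d=D-x_o*D$, and convolution with $x_o$ is a Hilbert–Schmidt operator on $L^2[0,r+1]$. The integral over $(r+1,\infty)$ contributes a bounded form of rank one.

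Finally, $\operatorname{Cov}_a(X(-u),X(-v))=Q_a(\delta_u,\delta_v)$. By (A.4), the finite-dimensional marginals of $\mu_a$ and $\mu_b$ are within $O(\|a-b\|_{-1})$ of each other, uniformly in the time points. Hence so are $\mu_a$ and $\mu_b$. □

### 5.4. Proof of Proposition 2.4

Given $\omega$, (2.1) is a linear Volterra equation of the second kind for $X$ on $[S,S+T]$, with kernel $B\in L^2_{\rm loc}$. For each continuous $V^b$ starting at zero it has a unique continuous solution, which depends continuously on the data. This proves the first claim.

Write $g=g_{ab}$ and $h=h_{ab}$. Under $a$, the process $V^b$ has drift $(a-b)*X$. For $t>S$,

$$((a-b)*X)(t)=\int_S^tg(t-s)\,\mathrm dW(s)+m(t),\qquad m(t):=\int_{-\infty}^Sg(t-s)\,\mathrm dW(s).$$

Condition on the increments of $W$ before $S$. Then $V^b$ has the law $R^T_{ab}$, shifted by the primitive of $m(S+\cdot)$. In the notation of Section A.3, $(I+[g])^{-1}=I-[h]$ has bounded norm. By (A.3), the conditional total variation distance to $R^T_{ab}$ is therefore $\lesssim\|m\|_{L^2(S,\infty)}$.

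Split $m=m_1+m_2$ by dividing the integral at $S-r$. Since $b$ is determined by the increments before $S-r$, the conditional second moment of $\|m_2\|$ given these increments is at most $r\|g\|^2\lesssim\|a-b\|_{-1}^2$.

Further, $m_1=(a-b)*y$, where $y(t)=\int_{-\infty}^{S-r}x_a(t-s)\,\mathrm dW(s)$ does not involve $b$. We have

$$\mathbb E\|y\|^2_{H^1(S-r,\infty)}=\int_0^\infty t\big(x_a^2+(a*x_a)^2\big)\,\mathrm dt\lesssim1.$$

On $(S,\infty)$, the convolution $(a-b)*y$ only uses $y|_{(S-r,\infty)}$. Extend this restriction to $\mathbb R$ by reflection. Lemma 2.1(i) and Plancherel's identity then give

$$\|m_1\|_{L^2(S,\infty)}\lesssim\|a-b\|_{-1}\|y\|_{H^1(S-r,\infty)}.$$

Thus $\|m\|_{L^2(S,\infty)}\mathbf 1_{\{\|a-b\|_{-1}\le\eta\}}$ has expectation $\lesssim\eta$, which proves the bound. The last claim follows with Proposition 2.3. □

## 6. Proofs of the equivalence results

### 6.1. From covariances to shifts

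**Lemma 6.1.** *Let $\mathcal M$ be a finite-dimensional space of symmetric Hilbert–Schmidt operators on $L^2[0,T]$, with inner product $\frac12\operatorname{tr}(HH')$. Let $E_1,\dots,E_p$ be an orthonormal basis of $\mathcal M$, and put $\kappa=\|\sum_kE_k^2\|_{\rm op}$. For a finite family $(H_a)\subset\mathcal M$ with $\|H_a\|_{\rm op}\le\frac12$,*

$$\Delta\Big(\big(\mathcal N(0,I+H_a)\big)_a,\big(\mathcal N(H_a,I_{\mathcal M})\big)_a\Big)\le C\max_a\big(\sqrt\kappa\,\|H_a\|_{\rm HS}+\|H_a^2\|_{\rm HS}\big),$$

*where $C$ is an absolute constant.*

**Proof.** Compress all operators to the span of the first $n$ vectors of an orthonormal basis of $L^2[0,T]$. As $n\to\infty$, the right-hand side converges. Both experiments converge in Le Cam distance, by (A.3), (A.4) and sufficiency. We may therefore work in $\mathbb R^n$, with $n\ge p$.

We realize both experiments on paths $U\in C([0,1];\mathbb R^n)$. Write $H=H_a=\sum_k\eta_kE_k$.

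Let $P$ be the law of $\tau Z$ plus an independent Brownian bridge, where $Z$ has law $\mathcal N(0,I+H)$. The endpoint $U_1$ is sufficient, so these laws represent the first experiment. Under $P$, the vector $U_\tau$ has covariance $\tau(I+\tau H)$. The density of $P$ with respect to Wiener measure up to time $\tau$ is the ratio of the $\mathcal N(0,\tau(I+\tau H))$ and $\mathcal N(0,\tau I)$ densities at $U_\tau$. Taking its logarithmic gradient shows that $U$ has drift $H(I+\tau H)^{-1}U_\tau$.

Let $\Psi(u)$ be the $n\times p$ matrix with columns $E_ku$. Choose a measurable polar decomposition $\Psi=O\,\Gamma^{1/2}$, with $\Gamma=\Psi^\top\Psi$ and $O^\top O=I_p$. Under Wiener measure, the statistic

$$\zeta:=\int_0^1\sqrt{2\tau}\,O(U_\tau)^\top\,\mathrm dU_\tau$$

is standard normal, because its quadratic variation is deterministic. Let $P'$ have density $\exp(\langle\eta,\zeta\rangle-|\eta|^2/2)$. Then $\zeta$ is sufficient and has law $\mathcal N(\eta,I_p)$, so these laws represent the second experiment. Under $P'$, the drift of $U$ is $\sqrt{2\tau}\,O(U_\tau)\eta$.

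Now $H(I+\tau H)^{-1}=H-\tau H^2(I+\tau H)^{-1}$ and $HU_\tau=O\Gamma^{1/2}\eta$. Girsanov's theorem gives

$$\mathrm{KL}(P\|P')\le\int_0^1\mathbb E_P\big|\tau H^2(I+\tau H)^{-1}U_\tau\big|^2\mathrm d\tau+\int_0^1\mathbb E_P\big|(\Gamma^{1/2}-\sqrt{2\tau})\eta\big|^2\mathrm d\tau.$$

The first term is at most $\|H^2\|^2_{\rm HS}$. By the spectral theorem, the square in the second is at most $|(\Gamma-2\tau)\eta|^2/(2\tau)$.

The coordinate $(\Gamma\eta)_k=\langle E_kU_\tau,HU_\tau\rangle$ is a Gaussian quadratic form. Its mean is $2\tau\eta_k+\tau^2\operatorname{tr}(E_kH^2)$ and its variance is at most $\frac92\tau^2\|E_kH\|_{\rm HS}^2$. Moreover,

$$\sum_k\operatorname{tr}(E_kH^2)^2\le2\|H^2\|^2_{\rm HS},\qquad \sum_k\|E_kH\|^2_{\rm HS}=\operatorname{tr}\Big(H\sum_kE_k^2\,H\Big)\le\kappa\|H\|^2_{\rm HS},$$

the first by Bessel's inequality. Hence $\mathrm{KL}(P\|P')$ is at most an absolute multiple of $\kappa\|H\|^2_{\rm HS}+\|H^2\|^2_{\rm HS}$. Pinsker's inequality concludes the proof. □

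### 6.2. Proof of Proposition 3.1

Since $\Delta\le1$, we may assume that $\max_{a\in N}\|a-b\|_{-1}$ is so small that $|\hat h_{ab}|\le\frac14$ on $\operatorname{Re}z\ge0$. We omit the indices of $h$ and $g$.

By Proposition 2.4, $\mathcal E_T$ is within $O(\max\|a-b\|_{-1})$ of $(\mu_b\otimes R^T_{ab})_{a\in N}$. The first factor does not depend on $a$ and can be dropped.

The law $R^T_{ab}$ corresponds to $\mathcal N(0,\Sigma)$ on $L^2[0,T]$, with $\Sigma=(I+[g])(I+[g])^*$. Put $H=[h+\check h]$. Since $\hat g-\hat h=\hat g\hat h$, (A.5) gives

$$\|\Sigma-I-H\|_{\rm HS}\le2\|[g-h]\|_{\rm HS}+\|[g][g]^*\|_{\rm HS}\lesssim\sqrt T\|\hat h\|_4^2.$$

By (A.4) we may replace $\Sigma$ by $I+H$.

Apply Lemma 6.1 to $\mathcal M=\{[f+\check f]:f\in\operatorname{span}(h_{ab},\,a\in N)\}$. Each such $f$ has the form $d*x_b$. By Lemma 2.1(ii), for large $T$,

$$\tfrac12\|[f+\check f]\|^2_{\rm HS}=\int_0^\infty(T-t)_+f(t)^2\,\mathrm dt\ge\tfrac T2\|f\|^2\gtrsim T\sup_\xi|\hat f(i\xi)|^2.$$

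So for every $\xi$, the functional $[f+\check f]\mapsto\operatorname{Re}\hat f(i\xi)$ has squared norm $\lesssim1/T$ on $\mathcal M$. For an orthonormal basis $E_k=[f_k+\check f_k]$, (A.5) yields

$$\kappa\le\sup_\xi\sum_k\big(2\operatorname{Re}\hat f_k(i\xi)\big)^2\lesssim1/T.$$

Also $\|H\|_{\rm op}\le\frac12$, $\|H\|^2_{\rm HS}\le2T\|h\|^2$ and $\|H^2\|_{\rm HS}\le4\sqrt T\|\hat h\|_4^2$. The bound of Lemma 6.1 is thus $\lesssim\max\varepsilon_T(a,b)$.

The shift experiment in that lemma is isometric to the one with signal $\sqrt{(T-t)_+}\,h(t)$. This signal differs from $\sqrt Th$ in $L^2$ by at most $(\int th^2)^{1/2}\lesssim\|a-b\|_{-1}$.

Finally, $\hat c_a-\hat c_b=-\log(1-\hat h)$ gives $\sqrt T\|c_a-c_b-h\|\lesssim\sqrt T\|\hat h\|_4^2$, and $c_b$ is known. An application of (A.3) completes the proof. □

### 6.3. Proof of Proposition 3.2

For the three experiments put, respectively, $m_a=F_a$, $m_a=\log F_a$ and $m_a=\hat a(i\xi)/(1+i\xi)$. In each case $\varphi:=m_a-m_b$ satisfies $|F_a-F_b|\lesssim|\varphi|$.

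*Step 1: we show that $|||\varphi'|||\lesssim|||\varphi|||$.* Let $\nu$ be the Fourier transform of a distribution supported in $[-r,r]$. Then $\nu'$ is the convolution of $\nu$ with a fixed Schwartz function. Hence

$$|||(1+\xi^2)^{-k}\nu'|||\lesssim|||(1+\xi^2)^{-k}\nu|||,\qquad k\in\{\tfrac12,1\}.$$

With $\nu=\hat a-\hat b$ this settles the third case. In the first case write

$$\varphi=\nu\,\frac{F_aF_b}{1+\xi^2},\qquad\nu=|\chi_b(i\xi)|^2-|\chi_a(i\xi)|^2,$$

and use $F_a\sim1$ and $|F_a'|\lesssim1$. The second case follows from the first, because there $|\varphi|\sim|F_a-F_b|$ and $|\varphi'|\lesssim|F_a'-F_b'|+|F_a-F_b|$.

*Step 2: smoothing at a fixed bandwidth loses only a constant.* Fix a real $u\in C_c^\infty(0,1)$ with $\|u\|=1$. Then $\rho(y)=|\hat u(iy)|^2/(2\pi)$ is an even probability density. For $\beta\le1$ put $\rho_\beta=\beta^{-1}\rho(\cdot/\beta)$. If $|\xi-\beta j|\le\beta$, then

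$$|\varphi(\xi)-\varphi*\rho_\beta(\beta j)|\le\beta\,|||\varphi'|||\sqrt{\ell(\xi)}\int(2+|y|)^{3/2}\rho(y)\,\mathrm dy.$$

By Step 1 we can fix $\beta$, depending only on $\Theta$, so that the right-hand side is at most $\frac12|||\varphi|||\sqrt{\ell(\xi)}$. Since $\varphi$ is bounded, it follows that

$$|||\varphi|||\lesssim\sup_{j\in\mathbb Z}|\varphi*\rho_\beta(\beta j)|/\sqrt{\ell(\beta j)}.\tag{6.1}$$

*Step 3: there are statistics $Z_j$ such that*

$$\mathbb P_a\big(|Z_j-m_a*\rho_\beta(\beta j)|>C\sqrt{x/T}\big)\le4e^{-x},\qquad x\ge1.\tag{6.2}$$

In $\mathcal G_T$, the target is $\int_0^\infty2\cos(\beta jt)\,\hat\rho(i\beta t)\,c_a(t)\,\mathrm dt$. In $\mathcal L_T$, it is a linear functional of $A$, bounded uniformly in $j$ by Lemma 2.1. In both cases it has an unbiased Gaussian estimator with variance $\lesssim1/T$.

In $\mathcal E_{T-r}$, put $n=\lfloor\beta T\rfloor$ and, for $0\le k<n$,

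$$f_k(t)=\sqrt\beta\,u(\beta(t+r)-k)\,e^{i\beta jt},\qquad N_k=\int f_k\,(\mathrm dX+X\,\mathrm dt).$$

The $f_k$ are orthonormal and supported in $[-r,T-r]$. The noise $\mathrm dX+X\,\mathrm dt$ has spectral density $F_a$. Hence $\mathbb E|N_k|^2=F_a*\rho_\beta(\beta j)$. The Gaussian vector of all real and imaginary parts of the $N_k$ has covariance at most $F^*I$, where $F^*:=\sup_{a,\xi}F_a(\xi)$.

For independent standard normal $\zeta_i$ and $\lambda_i\ge0$, Laurent and Massart (2000, Lemma 1) show that

$$\mathbb P\Big(\big|\textstyle\sum_i\lambda_i(\zeta_i^2-1)\big|>2|\lambda|_2\sqrt x+2|\lambda|_\infty x\Big)\le2e^{-x}.$$

So with probability at least $1-2e^{-x}$, the average $n^{-1}\sum_k|N_k|^2$ has error $\lesssim\sqrt{x/n}+x/n$. Let $Z_j$ be the minimum of this average and $F^*$. Its error is also bounded by $F^*$, and (6.2) follows.

*Step 4.* Let $b\in\Theta'$ minimize $\sup_j|Z_j-m_b*\rho_\beta(\beta j)|/\sqrt{\ell(\beta j)}$. Apply (6.2) with $x=cK^2\ell(\beta j)$. For $K\ge K_0$, the failure probabilities sum to

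$$4\sum_j(e+\beta|j|)^{-cK^2}\lesssim e^{-cK^2}.$$

Outside this event, the triangle inequality and (6.1) give $|||F_a-F_b|||\lesssim\sqrt c\,KT^{-1/2}$. It remains to choose $c$ small. □

### 6.4. Proof of Theorem 3.3

Put $S=T/2$, fix $K\ge K_0$, and define

$$\bar\varepsilon:=\sup\big\{\varepsilon_S(a,b):\ a,b\in\Theta,\ |||F_a-F_b|||\le KS^{-1/2}\big\}.$$

We claim that

$$\Delta(\mathcal E_T,\mathcal G_T)\lesssim e^{-cK^2}+\bar\varepsilon.\tag{6.3}$$

For fixed $T$, all our experiments depend continuously on $a\in\mathcal D$ in total variation. For $\mathcal E_T$ this follows from Proposition 2.4, (A.4) and (A.5). For $\mathcal G_T$ and $\mathcal L_T$ it follows from Lemmas 2.2 and 2.1. By Section A.1 it therefore suffices to prove (6.3) on finite sets $\Theta'\subset\Theta$, with constants independent of $\Theta'$. Put

$$N(b)=\{a\in\Theta':|||F_a-F_b|||\le KS^{-1/2}\}.$$

Let $b$ be the estimator of Proposition 3.2 computed from $X|_{[-r,S-r]}$. By Proposition 2.4, $\mathcal E_T$ is within $O(e^{-cK^2}+\bar\varepsilon)$ of the experiment $P^S_a(\mathrm d\omega)R^S_{a,b(\omega)}(\mathrm dv)$.

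For each value of $b$, Proposition 3.1 supplies kernels in both directions between $(R^S_{ab})_a$ and $\mathcal G_S$, with error $\lesssim\bar\varepsilon$ on $N(b)$. Keep $\omega$ and apply the kernel belonging to $b(\omega)$ to the second component. This gives

$$\Delta(\mathcal E_T,\mathcal E_S\otimes\mathcal G_S)\lesssim e^{-cK^2}+\bar\varepsilon.$$

Next compute a new estimator from the factor $\mathcal G_S$. By (A.2) and Proposition 3.1, the same bound holds for $\Delta(\mathcal E_S\otimes\mathcal G_S,\mathcal G_S\otimes\mathcal G_S)$. By sufficiency of the average, $\mathcal G_S\otimes\mathcal G_S$ is equivalent to $\mathcal G_T$. This proves (6.3).

For a pair $(a,b)$ in the definition of $\bar\varepsilon$, Lemma 2.2 gives

$$S\|\hat h_{ab}\|_4^4\lesssim S\|F_a-F_b\|_4^4\le K^2\big\|\sqrt\ell\,(F_a-F_b)\big\|_2^2\lesssim K^2\|a-b\|_\ell^2.$$

As $S\to\infty$, $\|a-b\|_\ell$ tends to zero uniformly over these pairs. Otherwise compactness in $\mathcal D_\ell$ would produce $a\ne b$ with $F_a=F_b$, contrary to Lemma 2.2. Hence $\bar\varepsilon\to0$ for each $K$. Letting $K\to\infty$ in (6.3) proves the first assertion.

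On $M(R,\delta)$, choose $K$ with $e^{-cK^2}=1/T$ and put $\tau=T^{-1/2}\log T$. For the same pairs, $|F_a-F_b|\lesssim\tau$ for $|\xi|\le T$, and $|F_a-F_b|\lesssim1/|\xi|$ for all $\xi$. Thus $|F_a-F_b|\lesssim\min(\tau,1/|\xi|)$. By Lemma 2.2,

$$\bar\varepsilon\lesssim\tau^{1/2}+\sqrt T\,\tau^{3/2}\lesssim T^{-1/4}(\log T)^{3/2}.\qquad\square$$

### 6.5. Proof of Theorem 3.4

We keep the preceding notation. Choose a $Q_*$-orthonormal basis of $\operatorname{span}\{a-b:a\in N(b)\}$. Let $\vartheta$ be the coordinate vector of $a-b$, and let $G$ be the Gram matrix of $Q_b$ in this basis.

On $N(b)$, the experiment $\mathcal L_S$ is equivalent to $\mathcal N(\vartheta,S^{-1}I)$. The shift with signal $\sqrt Sh_{ab}$ is equivalent to $\mathcal N(\vartheta,S^{-1}G^{-1})$.

We have $G\sim I$, and $\|G-I\|_{\rm HS}\lesssim1$ by Proposition 2.3. By (A.4), both Kullback–Leibler divergences between these two normal laws are $\lesssim1$, uniformly in $\vartheta$, $S$ and the dimension. By Proposition 3.1 and Section A.1, $\mathfrak d_\lambda$ between the restrictions of $\mathcal G_S$ and $\mathcal L_S$ to $N(b)$ is therefore $\lesssim\lambda\bar\varepsilon+1/\log\lambda$, in either direction, for $\lambda\ge2$.

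Now consider the chain

$$\mathcal G_S\otimes\mathcal G_S,\qquad\mathcal G_S\otimes\mathcal L_S,\qquad\mathcal L_S\otimes\mathcal L_S.$$

Neighbouring experiments have a common factor, which supplies an estimator by Proposition 3.2. By (A.2), $\mathfrak d_\lambda$ between neighbours, in either direction, is

$$\lesssim e^{-cK^2}+\lambda\bar\varepsilon+1/\log\lambda.$$

This holds on all finite subsets, hence on $\Theta$. Let $T$, then $K$, then $\lambda$ tend to infinity; the bound tends to zero.

By (A.1), the relation $\lim_\lambda\limsup_T\mathfrak d_\lambda=0$ is transitive. The ends of the chain are equivalent to $\mathcal G_T$ and $\mathcal L_T$, so Theorem 3.3 completes the proof. □

## 7. Proof of the lower bound

**Proof of Theorem 4.1.** Suppose that such a map $m$ exists. We construct many weights, each with a small spectral peak at a different frequency. The true one will be identified with strictly higher probability in $\mathcal E_T$ than in the Gaussian shift.

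*Step 1: the signal must preserve the Fisher metric.* Let $a_0+d\in\Theta_w$ and $a_s=a_0+sd$ for $s\in[0,1]$. Fix $s$, let $s'\to s$, and take $T=|s'-s|^{-2}$. Then $\varepsilon_T(a_{s'},a_s)\to0$. By Proposition 3.1 and (A.3),

$$\mathrm{TV}(P^T_{a_{s'}},P^T_{a_s})\to2\Phi(\|d*x_{a_s}\|/2)-1.$$

The corresponding distance in the Gaussian shift must have the same limit. Hence

$$\|m(a_{s'})-m(a_s)\|/|s'-s|\to\|d*x_{a_s}\|,$$

and this limit is continuous in $s$. With $h=d*x_{a_0}$ we have $\chi_{a_s}=\chi_{a_0}(1-s\hat h)$. Integration gives

$$\|m(a_0+d)-m(a_0)\|\le\int_0^1\big\|\hat h/(1-s\hat h)\big\|_2\,\mathrm ds.\tag{7.1}$$

*Step 2: the alternatives.* Let $\Omega\to\infty$ along a sequence with $w(\Omega)\lesssim\log\Omega$. For a small fixed $\eta\in(0,1)$, put

$$J=\lfloor\sqrt\Omega\rfloor,\qquad L=\log J,\qquad T=4L^2/\eta^2,\qquad\varepsilon^2=\eta^2/(2L).$$

Then $\sigma_0:=\sqrt T\varepsilon=\sqrt{2L}$ and $\sqrt T\varepsilon^2=\eta$. Eventually $JT\le\Omega$. All limits below are uniform in $j\in\{1,\dots,J\}$.

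Fix a smooth $\psi$ with support $[0,r]$, positive on $(0,r)$, with $\|\psi\|=1$. Put

$$\psi_j(t)=\sqrt2\,\psi(t)\cos(jTt),\qquad d_j=\varepsilon_j(\psi_j'+\psi_j),$$

where $\varepsilon_j>0$ is chosen so that $h_j:=d_j*x_{a_0}$ has norm $\varepsilon$. We have $\hat h_j=\varepsilon_j\hat\psi_j\cdot(1+z)/\chi_{a_0}$, and the last factor is bounded and tends to one at infinity. Therefore $\varepsilon_j/\varepsilon\to1$, $\|h_j/\varepsilon-\psi_j\|\to0$, and

$$|\hat h_j(i\xi)|\lesssim\varepsilon\big(|\hat\psi(i(\xi-jT))|+|\hat\psi(i(\xi+jT))|\big).\tag{7.2}$$

The doubling property of $w$ and the rapid decay of $\hat\psi$ give

$$\|d_j\|_w^2\lesssim\varepsilon^2w(jT)\le\varepsilon^2w(\Omega)\lesssim\eta^2.$$

We fix $\eta$ so small that all $a_j:=a_0+d_j$ lie in $\Theta_w$.

By the Riemann–Lebesgue lemma,

$$\langle\psi_j,\psi_j*\psi_j\rangle\to\theta:=2^{-1/2}\langle\psi,\psi*\psi\rangle>0.$$

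Since $\hat h_j/\varepsilon$ and $\hat\psi_j$ are bounded, also $\langle h_j,h_j*h_j\rangle=(\theta+o(1))\varepsilon^3$. Expanding the geometric series, uniformly in $s\in[0,1]$,

$$\big\|\hat h_j/(1-s\hat h_j)\big\|_2=\varepsilon+s\theta\varepsilon^2+o(\varepsilon^2).$$

Put $g_j=g_{a_ja_0}$, so that $\hat g_j=\hat h_j/(1-\hat h_j)$. Using (7.1), we obtain

$$v_j:=\sqrt T\|m(a_j)-m(a_0)\|\le\sigma_0+\tfrac12\theta\eta+o(1),\qquad\sigma_j:=\sqrt T\|g_j\|=\sigma_0+\theta\eta+o(1).\tag{7.3}$$

We compare the best average probabilities of identifying $j$ in the two experiments. Put $\gamma=L^{1/4}$. In either experiment, $\Lambda_j$ denotes the log-likelihood ratio of $a_j$ against $a_0$.

*Step 3: the Gaussian shift.* Every randomized rule $\hat\jmath$ satisfies

$$\mathbb P_j(\hat\jmath=j)\le\mathbb P_j(\Lambda_j>L-\gamma)+e^{L-\gamma}\,\mathbb P_0(\hat\jmath=j).$$

The average of the last term over $j$ is at most $e^{-\gamma}$. The first term equals $\Phi\big(v_j/2-(L-\gamma)/v_j\big)$, or zero if $v_j=0$, and is increasing in $v_j$. Recall that $L=\sigma_0^2/2$ and $\gamma=o(\sigma_0)$. By (7.3), the average probability of success is at most $\Phi(\theta\eta/2)+o(1)$.

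*Step 4: the delay equation.* By Proposition 2.4 we may assume, at a cost $O(\varepsilon)$, that the $a_0$-innovations $V$ have law $R_j:=R^T_{a_ja_0}$. Here $R_0$ is Wiener measure. Under $R_j$, the drift of $V$ is

$$f(t)=\int_0^tg_j(t-u)\,\mathrm dW(u)=\int_0^th_j(t-u)\,\mathrm dV(u).$$

Girsanov's theorem gives $\Lambda_j=\int_0^Tf\,\mathrm dW+\frac12\int_0^Tf^2\,\mathrm dt$.

The integral $\int_0^Tf^2$ has mean $\|[g_j]\|^2_{\rm HS}=\sigma_j^2+O(\varepsilon^2)$. Its variance is $2\|[g_j][g_j]^*\|^2_{\rm HS}\lesssim T\varepsilon^4\le1$. By the martingale central limit theorem, $(\Lambda_j-\sigma_j^2/2)/\sigma_j$ is asymptotically standard normal. By (7.3),

$$R_j(\Lambda_j>L+\gamma)\to\Phi(\theta\eta).\tag{7.4}$$

It remains to control the other likelihood ratios. We claim that

$$\mathbb E_{R_j}e^{\Lambda_k}\lesssim1\qquad\text{for }k\ne j.\tag{7.5}$$

Write the covariance of $R_j$ as $I+H_j$. Then $\|H_j\|_{\rm op}\lesssim\varepsilon$ and $\|H_j\|_{\rm HS}\lesssim\sqrt T\varepsilon$. Hence $\|H_jH_k\|_{\rm HS}\lesssim1$.

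To bound the trace, put $q_j=g_j+\check g_j+g_j*\check g_j$. Then

$$[q_j]-H_j=[g_j*\check g_j]-[g_j][g_j]^*.$$

This operator is non-negative, with trace at most $\int tg_j^2\lesssim\varepsilon^2$. Lemma 2.1(ii) also gives $\int|t|q_j^2\lesssim\varepsilon^2$. Consequently

$$\operatorname{tr}(H_jH_k)=\int(T-|t|)_+q_jq_k\,\mathrm dt+O(\varepsilon^2)=T\langle q_j,q_k\rangle+O(\varepsilon^2).$$

Now $|\hat q_j|\lesssim|\hat h_j|$, and the centres $\pm jT$ and $\pm kT$ in (7.2) are at least $T$ apart. So $|\langle q_j,q_k\rangle|\lesssim\varepsilon^2/T$, and $\operatorname{tr}(H_jH_k)=O(\varepsilon^2)$.

In finite dimension, a Gaussian integral gives $\mathbb E_{R_0}e^{\Lambda_j+\Lambda_k}=\det(I-H_jH_k)^{-1/2}$. When $\|H_jH_k\|_{\rm op}\le\frac12$, the logarithmic series gives

$$-\log\det(I-H_jH_k)\le|\operatorname{tr}(H_jH_k)|+\|H_jH_k\|^2_{\rm HS}.$$

Apply this to finite-dimensional compressions. Their likelihood ratios converge almost surely by the martingale convergence theorem, so Fatou's lemma proves (7.5).

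By (7.5) and Markov's inequality,

$$R_j\Big(\max_{k\ne j}\Lambda_k>L+\gamma\Big)\lesssim Je^{-L-\gamma}=e^{-\gamma}\to0.$$

Together with (7.4), this shows that the rule maximizing $\Lambda_k$ succeeds with probability at least $\Phi(\theta\eta)-o(1)$.

Comparing with Step 3, the Le Cam distance is at least $\Phi(\theta\eta)-\Phi(\theta\eta/2)-o(1)$ along our sequence of times $T$. This is a contradiction. □

**Proof of Corollary 4.2.** Assume (i). The functions $(\hat a-\hat a_0)/(1+i\xi)$, $a\in\Theta_w$, are bounded and equicontinuous by Lemma 2.1(i) and Cauchy's estimate. Their tails in $L^2(\ell(\xi)\,\mathrm d\xi)$ are uniformly small. So $\Theta_w$ is relatively compact in $\mathcal D_\ell$, and it is closed by Fatou's lemma. Theorem 3.3 gives (ii). Clearly (ii) implies (iii), and (iii) implies (i) by Theorem 4.1. □

## Appendix

### A.1. Comparison of experiments

We refer to Le Cam and Yang (2000) for background. We use $\mathrm{TV}(P,P')=\sup_C|P(C)-P'(C)|$ and $\Delta(\mathcal E,\mathcal F)=\max(\mathfrak d_1(\mathcal E,\mathcal F),\mathfrak d_1(\mathcal F,\mathcal E))$. Passing to a sufficient statistic gives distance zero.

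The quantity $\sup_C(P(C)-\lambda P'(C))=\int(\mathrm dP-\lambda\,\mathrm dP')_+$ does not increase under Markov kernels. Hence

$$\mathfrak d_{\lambda\lambda'}(\mathcal E,\mathcal H)\le\mathfrak d_\lambda(\mathcal E,\mathcal F)+\lambda\,\mathfrak d_{\lambda'}(\mathcal F,\mathcal H).\tag{A.1}$$

For $\lambda>1$ the same quantity is at most $P(\mathrm dP/\mathrm dP'>\lambda)\le(\mathrm{KL}(P\|P')+1)/\log\lambda$.

Suppose that the parameter set is compact and both experiments are continuous in total variation. Then $\mathfrak d_\lambda$ is the supremum of its values on finite subsets. To see this, apply the kernel for a sufficiently fine net to all parameters.

Finally, let $\mathcal P$ be an experiment with a finitely valued estimator $b$ such that $\mathbb P_a(a\notin N(b))\le\eta$ for all $a$. Choosing the kernel according to the value of $b$ gives

$$\mathfrak d_\lambda(\mathcal P\otimes\mathcal E,\mathcal P\otimes\mathcal F)\le\eta+\max_b\mathfrak d_\lambda\big(\mathcal E|_{N(b)},\mathcal F|_{N(b)}\big).\tag{A.2}$$

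### A.2. Gaussian measures

On a separable Hilbert space, $\mathcal N(v,\Sigma)$ denotes the law of the Gaussian sequence of coordinates in an orthonormal basis. On $L^2$ we identify this noise with its primitive. Two shift experiments are equivalent if their signals have the same mutual distances. We have

$$\mathrm{TV}\big(\mathcal N(v,I),\mathcal N(0,I)\big)=2\Phi(\|v\|/2)-1\le\|v\|.\tag{A.3}$$

If $\Sigma\sim I$ and $\Sigma'\sim I$, the eigenvalue formula for the divergence and Pinsker's inequality give

$$2\,\mathrm{TV}^2\le\mathrm{KL}\big(\mathcal N(v,\Sigma)\,\|\,\mathcal N(v,\Sigma')\big)\lesssim\|\Sigma-\Sigma'\|^2_{\rm HS}.\tag{A.4}$$

Girsanov's theorem is used in the form for diffusion-type processes given by Liptser and Shiryaev (2001, Chapter 7).

### A.3. Truncated convolutions

For real $f\in L^1\cap L^2(\mathbb R)$, let $[f]$ be the operator on $L^2[0,T]$ with kernel $f(t-s)$. It is the compression of a Fourier multiplier on $L^2(\mathbb R)$. Therefore

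$$\begin{gathered}\|[f]\|_{\rm op}\le\sup_\xi|\hat f(i\xi)|,\qquad\|[f]\|^2_{\rm HS}=\int(T-|t|)_+f(t)^2\,\mathrm dt,\\ 0\le[f][f]^*\le[f*\check f],\qquad\|[f][f]^*\|_{\rm HS}\le\sqrt T\,\|\hat f\|_4^2.\end{gathered}\tag{A.5}$$

If $f_1$ and $f_2$ vanish on $(-\infty,0)$, then $[f_1][f_2]=[f_1*f_2]$.
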